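# Optimal Hybrid Oracle Complexity for Nonsmooth Nonconvex–PŁ Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax objectives in machine learning are often only Lipschitz in the outer variable and nonconcave in the inner one. For smooth inner problems with Polyak–Łojasiewicz (PŁ) geometry, the recent ZOFOSGDA method finds $(\delta,\epsilon)$-Goldstein stationary points when $\delta=O(\epsilon)$. It uses $\widetilde O(d_1^{3/2}\delta^{-1}\epsilon^{-3})$ stochastic function values and $\widetilde O(d_1^{1/2}\delta^{-1}\epsilon^{-3})$ stochastic inner gradients, where $d_1$ is the outer dimension. Under a weaker PŁ condition, we reduce these costs to $O(d_1\delta^{-1}\epsilon^{-3})$ and $O(\epsilon^{-3})$. The first bound contains no condition number and matches the known lower bound for plain minimization. The second depends on neither $d_1$ nor $\delta$. We prove that its leading term, which is cubic in the inner condition number, is optimal in every parameter among randomized algorithms whose function-value budget is polynomial in $d_1$ and independent of the inner dimension. Our value-function guarantee holds at every Goldstein radius, and confidence $1-\eta$ costs a factor $O(\log^2(2/\eta))$ in place of $\eta^{-2}$.

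## 1 Introduction

Robust learning, adversarial training and AUC maximization lead to problems of the form $\min_x\max_y f(x,y)$. Hinge losses and ReLU networks make $f$ nonsmooth in $x$, while the dependence on $y$ often remains smooth.

Shi & Luo (2026) gave gradient-free methods for Lipschitz nonconvex–concave objectives. Anonymous (2026) allowed a nonconcave inner problem satisfying a projected-PŁ condition. Their method, ZOFOSGDA, uses stochastic function values (SZO queries) for $x$ and stochastic gradients (SFO queries) for $y$. It certifies stationarity both of the pair $(x,y)$ and of the value function $\Phi=\max_y f(\cdot,y)$. Both variables move with stepsizes of order $\delta/\sqrt{d_1}$, so the smooth variable also pays for the nonsmooth one.

**Table 1.** Oracle costs in the hybrid model, with other problem parameters fixed. Section 6 gives the ranges of the lower bounds.

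| Result | SZO | SFO | Radius for $\Phi$ | Confidence factor |
|---|---|---|---|---|
| ZOFOSGDA (Anonymous, 2026) | $\widetilde O(d_1^{3/2}\delta^{-1}\epsilon^{-3})$ | $\widetilde O(d_1^{1/2}\delta^{-1}\epsilon^{-3})$ | $\delta=O(\epsilon)$ | $\eta^{-2}$ |
| **Theorem 5.1, Corollary 5.3** | $O(d_1\delta^{-1}\epsilon^{-3})$ | $O(\epsilon^{-3})$ | any | $\log^2(2/\eta)$ |
| Xia & Yuan (2026) | $\Omega(d_1\delta^{-1}\epsilon^{-3})$ | | | |
| **Theorem 6.1** | | $\Omega(\epsilon^{-3})$ | | |

We separate the two costs. Our outer queries lie on a feasible path of length $O(1/\epsilon)$, and the inner solver pays only for the distance travelled. Our contributions are the following.

1. We give a method with the costs in Table 1. At the radius $\delta=\Theta(\epsilon)$ used by ZOFOSGDA, it attains both of that method's guarantees. It saves a factor $\sqrt{d_1}$ in SZO queries and a factor $\sqrt{d_1}/\epsilon$ in SFO queries.
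2. We prove a matching SFO lower bound, including the dependence on the condition number, noise, smoothness and initial gap. It allows adaptive sample reuse and charges a function value only $1/d_2$ of a gradient, where $d_2$ is the inner dimension.

## 2 Related Work

### 2.1 Nonsmooth Optimization

Finite-time Goldstein guarantees begin with Zhang et al. (2020). Lin et al. (2022) and Chen et al. (2023) obtained gradient-free rates proportional to $d^{3/2}$. Cutkosky et al. (2023) introduced the online-to-nonconvex conversion, and Kornowski & Shamir (2024) used it to reach $O(d\delta^{-1}\epsilon^{-3})$ function values. Kornowski et al. (2024) analyzed it with inexact gradients. Buzaglo & Kornowski (2026) and Li et al. (2026) extended it to constraints. Our outer loop is a variant of these conversions, and its final shift is taken from Li et al. (2026). Matching function-value lower bounds are due to H. Zhang et al. (2026) on balls and Xia & Yuan (2026) on the whole space.

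### 2.2 Minimax Optimization

For jointly smooth, strongly concave problems with condition number $\kappa$, Luo et al. (2020) obtained $O(\kappa^3\epsilon^{-3})$ stochastic gradients. Lower bounds for jointly smooth problems appear in S. Zhang et al. (2026) and Zhou (2026). The latter already places the difficulty in the inner gradient, for zero-respecting algorithms under bounded variance. In the nonsmooth case, Lin et al. (2025) assume weak convexity and concavity, and Shi & Luo (2026) assume concavity. To our knowledge, Anonymous (2026) gives the best previous bounds for the present model.

Our inner solver uses the STORM estimator of Cutkosky & Orabona (2019). Tracking a moving optimum is studied by Cutler et al. (2021), and estimation costs governed by path length by Gokhale et al. (2026).

## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean for vectors and spectral for matrices. For a closed convex set $C$, $P_C$ is the projection and $N_C$ is the normal cone. The set $\mathcal X_{\bar\delta}$ is the closed $\bar\delta$-neighborhood of $\mathcal X$. We count evaluations of $f(x,y;\xi)$ by $Q_{\rm SZO}$ and evaluations of $\nabla_yf(x,y;\xi)$ by $Q_{\rm SFO}$. In formal statements, $O$ and $\Omega$ hide only absolute constants.

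### 3.2 Problem Setting and Assumptions

Let $\mathcal X\subseteq\mathbb R^{d_1}$ be closed and convex, and let $\mathcal Y\subseteq\mathbb R^{d_2}$ be compact and convex. We study

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\qquad f(x,y)=\mathbb E_\xi f(x,y;\xi).$$

Write $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$ and $D(x,y)=\Phi(x)-f(x,y)$. We are given $(x_0,y_0)\in\mathcal X\times\mathcal Y$ and $\Delta>0$ with $\Phi(x_0)-\inf_{\mathcal X}\Phi\le\Delta$. Fix $0<\delta<\bar\delta$. The oracles are defined on $\mathcal X_{\bar\delta}\times\mathcal Y$.

**Assumption 3.1.** Each $f(x,\cdot)$ is $C^1$ near $\mathcal Y$, and $\nabla_yf$ is $\ell$-Lipschitz on $\mathcal X_{\bar\delta}\times\mathcal Y$.

**Assumption 3.2 (PŁ condition).** For some $\mu>0$, we have $\operatorname{dist}(\nabla_yf(x,y),N_{\mathcal Y}(y))^2\ge2\mu D(x,y)$ on $\mathcal X_{\bar\delta}\times\mathcal Y$.

**Assumption 3.3 (SFO).** On $\mathcal X\times\mathcal Y$, the stochastic gradient is unbiased, has variance at most $\sigma^2$, and satisfies $\mathbb E\|\nabla_yf(z;\xi)-\nabla_yf(z';\xi)\|^2\le\bar\ell^2\|z-z'\|^2$.

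**Assumption 3.4 (SZO).** The sample function is jointly measurable and $L(\xi)$-Lipschitz on $\mathcal X_{\bar\delta}\times\mathcal Y$, with $\mathbb EL(\xi)^2\le L^2$.

Without loss of generality $\mu\le\ell\le\bar\ell$. Set $\kappa=\ell/\mu$.

These are the assumptions of Anonymous (2026), except that Assumption 3.2 is weaker. Their projected-PŁ condition requires $(\mathfrak r_y^\lambda)^2\ge2\mu D$ for all $\lambda\le\bar\lambda$, with $\mathfrak r_y^\lambda$ defined in Section 4.1. It implies ours by (1) below. The converse fails for $y-y^2/2$ on $[-1,0]$.

### 3.3 Background for Nonsmooth Analysis

The Clarke subdifferential $\partial h(x)$ of a Lipschitz function is the convex hull of the limits of gradients at points tending to $x$ (Clarke, 1990). The Goldstein subdifferential is $\partial_\delta h(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial h(x')$. We write $\partial_{\delta,x}f(x,y)$ when $h=f(\cdot,y)$. Both $f$ and $\Phi$ are $L$-Lipschitz.

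## 4 Proposed Method

### 4.1 Generalized Goldstein Stationarity of Minimax Problems

**Definition 4.1.** The value-function residual and the two block residuals are

$$\begin{aligned}
\mathfrak r_\Phi(x)&=\operatorname{dist}(0,\partial_\delta\Phi(x)+N_{\mathcal X}(x)),\\
\mathfrak r_x(x,y)&=\operatorname{dist}(0,\partial_{\delta,x}f(x,y)+N_{\mathcal X}(x)),\\
\mathfrak r_y(x,y)&=\operatorname{dist}(\nabla_yf(x,y),N_{\mathcal Y}(y)).
\end{aligned}$$

Anonymous (2026) uses the projected residuals

$$\mathfrak r_\Phi^\gamma=\min_{h\in\partial_\delta\Phi(x)}\frac{\|x-P_{\mathcal X}(x-\gamma h)\|}{\gamma},\qquad \mathfrak r_y^\lambda=\frac{\|P_{\mathcal Y}(y+\lambda\nabla_yf)-y\|}{\lambda},$$

and $\mathfrak r_x^\gamma$, defined like $\mathfrak r_\Phi^\gamma$ with $\partial_{\delta,x}f$. An *expected blockwise generalized Goldstein stationary point* (GGSP) has $\mathbb E\mathfrak r_x^\gamma\le\epsilon$ and $\mathbb E\mathfrak r_y^\lambda\le\epsilon$. An *expected projected GGSP of $\Phi$* has $\mathbb E\mathfrak r_\Phi^\gamma\le\epsilon$.

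Projections are nonexpansive, and $P_C(z+n)=z$ for $n\in N_C(z)$. Therefore

$$\mathfrak r_\Phi^\gamma\le\mathfrak r_\Phi,\qquad \mathfrak r_x^\gamma\le\mathfrak r_x,\qquad \mathfrak r_y^\lambda\le\mathfrak r_y\qquad\text{for all }\gamma,\lambda>0.\tag{1}$$

We prove upper bounds for the larger residuals and lower bounds for the smaller ones.

### 4.2 Randomized Smoothing

For $0<\rho<\bar\delta$, let $f_\rho$ and $\Phi_\rho$ be the averages over the ball of radius $\rho$ around $x$. For $e$ uniform on the unit sphere, define

$$g(x,y)=\frac{d_1}{2\rho}\big[f(x+\rho e,y;\xi)-f(x-\rho e,y;\xi)\big]e.$$

**Lemma 4.2 (Standard smoothing facts).** Let $h$ be $\Phi$ or $f(\cdot,y)$, and let $x\in\mathcal X$. Then $h_\rho$ is $C^1$ near $\mathcal X$ and $|h_\rho(x)-h(x)|\le L\rho$. Its gradient is the ball average of $\nabla h$ and lies in $\partial_\rho h(x)$. Moreover, $\mathbb Eg=\nabla_xf_\rho$ and $\mathbb E\|g\|^2\le S^2:=2d_1L^2$.

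We measure the inner error by $\Gamma(x,y)=\sqrt{2\kappa\ell D(x,y)}$. The next lemma extends the outer-gradient tracking bound of Anonymous (2026) to an inner point computed at a different outer point.

**Lemma 4.3 (Regularity of the inner error).**

1. $D\le2L^2/\mu$ and $\Gamma\le\kappa\,\mathfrak r_y$.
2. $\Gamma(\cdot,y)$ is $2\kappa\ell$-Lipschitz. Every Clarke subgradient of $D(\cdot,y)$ at $x\in\operatorname{int}\mathcal X_{\bar\delta}$ has norm at most $\Gamma(x,y)$.
3. For $a,z\in\mathcal X$, $\ \|\nabla\Phi_\rho(z)-\nabla_xf_\rho(z,y)\|\le\Gamma(a,y)+2\kappa\ell(\|z-a\|+\rho)$.

### 4.3 The Short-Path Tracking Method

The inner routine follows an outer point $a$, called its *anchor*, which moves by at most $s$ per step. Its parameters are

$$\tau=\frac{\epsilon}{600\kappa},\qquad \varsigma=\max\Big\{\sigma,\frac{\epsilon\bar\ell}{\ell}\Big\},\qquad \beta=\frac{\tau^2}{\varsigma^2},\qquad \lambda_0=\frac{\sqrt\beta}{8\bar\ell},$$

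$$s=\frac{\lambda_0\tau}{12\kappa},\qquad k_0=\Big\lceil\frac2\beta\log\Big(3+\frac{2(L^2+\sigma^2)}{\tau^2}\Big)\Big\rceil .$$

**Algorithm 1 (Tracker).** The state is $(a,y,v)$. Every $\xi$ is freshly drawn.

- **Step$(a')$.** Set $y'=P_{\mathcal Y}(y+\lambda_0v)$ and $v'=\nabla_yf(a',y';\xi)+(1-\beta)(v-\nabla_yf(a,y;\xi))$, using one sample for both gradients. The new state is $(a',y',v')$.
- **Start$(a)$.** Set the state to $(a,y_0,\nabla_yf(a,y_0;\xi))$. Then call Step$(a)$ $2k_0$ times.
- **Solve$(a)$.** Run Start$(a)$, with states $(a,y_k,v_k)$. Draw $k$ uniformly from $\{k_0,\dots,2k_0-1\}$. Return $\hat y=y_{k+1}$ and $n_y=v_k-(y_{k+1}-y_k)/\lambda_0$.

The outer parameters are

$$r=\tfrac13\min\Big\{\delta,\frac\Delta\epsilon\Big\},\qquad \rho=\min\Big\{r,\frac{\tau}{4\ell},\frac\Delta L\Big\},\qquad K=\Big\lceil\frac{18\Delta}{r\epsilon}\Big\rceil,\qquad M=\Big\lceil\frac{144S^2}{\epsilon^2}\Big\rceil,$$

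$$\gamma_0=\frac r{S\sqrt M},\qquad b=\frac{2r}M,\qquad J=\lceil s/b\rceil,\qquad I=\lceil Jb/s\rceil .$$

**Algorithm 2 (Short-path tracking).**

1. Set $z_0=x_0$ and call Start$(x_0)$.
2. For each epoch $k=1,\dots,K$, set $c_k=x_{(k-1)M}$ and $U_k=\{u:\|u\|\le r,\ c_k+u\in\mathcal X\}$. Reset $u_{(k-1)M+1}=0$. For $t=(k-1)M+1,\dots,kM$:
   - Draw $\theta_t\sim\mathrm{Unif}[0,1]$. Set $z_t=x_{t-1}+\theta_tu_t/M$ and $x_t=x_{t-1}+u_t/M$.
   - If $J$ divides $t$, move the anchor from $z_{t-J}$ to $z_t$ by $I$ equally spaced calls to Step.
   - Draw $g_t=g(z_t,y^{(t)})$, where $y^{(t)}$ is the tracker's current inner point.
   - Set $u_{t+1}=P_{U_k}(u_t-\gamma_0g_t)$.
3. Draw an epoch $k$ uniformly, and let $\bar g_k$ be the average of its $g_t$. Choose $\hat u\in\arg\min_{u\in U_k}\langle\bar g_k,u\rangle$.
4. Return $\hat x=c_k+\hat u$ and the point $\hat y$ given by Solve$(\hat x)$.

## 5 Convergence Guarantees

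We combine the three residuals as

$$\mathcal R(x,y)=\max\{\mathfrak r_\Phi(x),\ \ \mathfrak r_x(x,y)-2\kappa\ell\delta,\ \ \kappa\,\mathfrak r_y(x,y)\}.$$

**Theorem 5.1 (Convergence and oracle complexity).** Let Assumptions 3.1–3.4 hold. For every $0<\delta<\bar\delta$ and $0<\epsilon\le L$, Algorithm 2 satisfies $\mathbb E\,\mathcal R(\hat x,\hat y)\le\epsilon/2$. On every run,

$$Q_{\rm SZO}=O\Big(\frac{d_1L^2\Delta}{\delta\epsilon^3}+\frac{d_1L^2}{\epsilon^2}\Big),\qquad Q_{\rm SFO}=O\Big(\frac{\kappa^3\bar\ell\varsigma\Delta}{\epsilon^3}+\frac{\kappa^2\varsigma^2}{\epsilon^2}\log\frac{2\kappa(L+\sigma)}{\epsilon}\Big).\tag{2}$$

Here $\varsigma=\sigma$ whenever $\epsilon\le\sigma\ell/\bar\ell$.

**Corollary 5.2 (Expected GGSP guarantees).** For every $\gamma>0$, $\hat x$ is an expected projected GGSP of $\Phi$. If $\delta\le\epsilon/(4\kappa\ell)$, then $(\hat x,\hat y)$ is also an expected blockwise GGSP for all $\gamma,\lambda>0$.

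*Remark.* This follows from Theorem 5.1 and (1). The blockwise range contains the range of ZOFOSGDA: with that paper's general constant $L_{xy}=\ell$, the smoothing term in its bound (81) exceeds $(4\kappa\ell\delta)^2$. For larger $\delta$, running our method at radius $\epsilon/(4\kappa\ell)$ gives the blockwise guarantee.

**Corollary 5.3 (High-confidence complexity).** For $\eta\in(0,1)$, one can obtain $\mathcal R(\hat x,\hat y)\le\epsilon/2$ with probability at least $1-\eta$, using $O(\log^2(2/\eta))$ times the queries in (2).

## 6 Lower Bounds

An algorithm has access to i.i.d. samples $\xi_1,\xi_2,\dots$ only through the oracles. At each query it chooses a point, a sample index and an oracle type, using all previous answers and its own randomness. Indices may be reused.

About $d_2$ function values can approximate one inner gradient. An SFO lower bound must therefore charge something for SZO queries.

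**Theorem 6.1 (SFO lower bound).** There is an absolute constant $c>0$ with the following property. Let $\kappa\ge8$, $\bar\ell\ge\ell$, $L\ge\sigma>0$, and

$$\epsilon\le c\min\Big\{\frac{\sigma\ell}{\bar\ell},\frac{\kappa\bar\ell\Delta}{\sigma},\frac{\sigma L^2}{\kappa\bar\ell\Delta}\Big\},\qquad \delta\le\frac{\sigma}{\kappa\bar\ell},\qquad \gamma\le\frac{\sigma}{5\kappa\bar\ell\epsilon}.\tag{3}$$

There is a number $C$, depending only on these parameters and $\bar\delta$, such that the following holds whenever $d_2\ge C$ and $d_1\ge C\log d_2$. Every randomized algorithm that always satisfies

$$Q_{\rm SFO}+\frac{Q_{\rm SZO}}{d_2}\le c\,\frac{\kappa^3\bar\ell\sigma\Delta}{\epsilon^3}$$

has $\mathbb E\,\mathfrak r_\Phi^\gamma(\hat x)\ge2\epsilon$ on some instance of Section 3.2. The instance is strongly concave in $y$ and satisfies the projected-PŁ condition with $\bar\lambda=1/(4\mu)$.

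*Remark.* Suppose the SZO budget is polynomial in $d_1$ and independent of $d_2$, with arbitrary dependence on the other parameters. Taking $d_1=\lceil C\log d_2\rceil$ and $d_2\to\infty$ makes $Q_{\rm SZO}/d_2$ vanish. For such algorithms and small $\epsilon$, the optimal SFO complexity is therefore $\Theta(\kappa^3\bar\ell\sigma\Delta\epsilon^{-3})$.

**Corollary 6.2 (Blockwise criterion).** Fix $\kappa\ge8$, $\bar\ell\ge\ell$, $L\ge\sigma>0$ and $\Delta$. Let $\epsilon$ be sufficiently small, $\delta\le\epsilon/(4\kappa\ell)$, $\gamma\le1$ and $\lambda\le1/(4\mu)$. In dimensions as in Theorem 6.1, finding an expected blockwise GGSP requires $Q_{\rm SFO}+Q_{\rm SZO}/d_2=\Omega(\bar\ell\sigma\Delta\epsilon^{-3})$.

**Function values.** Here the matching bound is known. Let $B=\min\{\Delta\epsilon/\delta,L^2\}$. Xia & Yuan (2026) give absolute constants $c_0,C_0$ for which the following holds. If $\epsilon^2\le c_0B$ and $d\ge C_0B\epsilon^{-2}\log(2+BL^2\epsilon^{-4})$, then finding a $(\delta,\epsilon)$-Goldstein point on $\mathbb R^d$ with probability $2/3$ takes $\Omega(dL^2B\epsilon^{-4})$ stochastic function values. Their class has initial gap at most $\Delta$ and $\mathbb EL(\xi)^2\le L^2$.

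Take $f$ independent of $y$, so that SFO queries return zero, and apply Markov's inequality. Under the conditions above at accuracy $3\epsilon$, the SZO bound in (2) is optimal when $\Delta\epsilon\le\delta L^2$. At $\delta=\Theta(\epsilon)$, its order $d_1\epsilon^{-4}$ is optimal for any fixed $L$ and $\Delta$.

## 7 Conclusion

At radius $\delta=\Theta(\epsilon)$ and in high dimension, the two hybrid costs are $\Theta(d_1\epsilon^{-4})$ and $\Theta(\epsilon^{-3})$, and one algorithm attains both. We leave two questions about the blockwise criterion open: its exact dependence on $\kappa$, and its SZO complexity when $\delta\gg\epsilon/(\kappa\ell)$.

## References

- Anonymous (2026). ZOFOSGDA: A hybrid method for nonsmooth nonconvex-nonconcave minimax optimization. Submitted to ICLR 2027.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
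- G. Buzaglo, G. Kornowski (2026). Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- L. Chen, J. Xu, L. Luo (2023). Faster gradient-free algorithms for nonsmooth nonconvex stochastic optimization. *ICML*.
- F. Clarke (1990). *Optimization and Nonsmooth Analysis*. SIAM.
- A. Cutkosky, H. Mehta, F. Orabona (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- A. Cutkosky, F. Orabona (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- J. Cutler, D. Drusvyatskiy, Z. Harchaoui (2021). Stochastic optimization under distributional drift. arXiv:2108.07356.
- D. Drusvyatskiy, A. Ioffe, A. Lewis (2015). Curves of descent. *SIAM J. Control Optim.*
- P. Gokhale, M. Khodak, S. Silwal (2026). Dynamic estimation of slowly varying sequences. arXiv:2606.23655.
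- G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, S. Sra (2024). First-order methods for linearly constrained bilevel optimization. arXiv:2406.12771.
- G. Kornowski, O. Shamir (2024). An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*.
- M. Li, T. Tsuchiya, K. Yamanishi (2026). Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328.
- T. Lin, C. Jin, M. Jordan (2025). Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization. *JMLR*.
- T. Lin, Z. Zheng, M. Jordan (2022). Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*.
- L. Luo, H. Ye, Z. Huang, T. Zhang (2020). Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. *NeurIPS*.
- J. Shi, L. Luo (2026). Nonsmooth nonconvex-concave minimax optimization: Convergence criteria and algorithms. arXiv:2604.21371.
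- Y. Xia, X.-T. Yuan (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- H. Zhang et al. (2026). Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.
- J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie (2020). Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*.
- S. Zhang, Q. Wu, J. Yang (2026). Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.
- Q. Zhou (2026). Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.

## A Structural Distinction from Prior Work

ZOFOSGDA uses the $\sqrt{d_1}L/\delta$ smoothness of its surrogate. We use no smoothness bound for $\Phi_\rho$, so $\rho$ may be much smaller than $\delta$ at no cost.

The constrained conversions of Buzaglo & Kornowski (2026) and Li et al. (2026) sample each query on a segment from the epoch center. Consecutive queries can then be order $\delta$ apart. We accumulate increments $u_t/M$, as in the unconstrained method of Cutkosky et al. (2023), and feasibility follows from convexity. An entire epoch then has path length $O(r)$.

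The lower bound hides random directions in flat regions, following Carmon et al. (2020) and Arjevani et al. (2023). Gates that open only after a hidden vector has been estimated also appear in Xia & Yuan (2026). Our construction places the estimation task inside a strongly concave, mean-square smooth inner problem and accounts for both oracles together.

## B Proof Roadmap

1. Appendix C bounds the outer-gradient error by $\Gamma$.
2. Appendix D shows that the tracker keeps $\Gamma$ small, and derives descent over an epoch.
3. Appendix E proves the upper bounds.
4. Appendix F constructs the hard instance and proves the lower bounds.

## C Proofs for Problem Geometry and Smoothing

### C.1 Proof of Lemma 4.2

The smoothing and unbiasedness statements are standard (Lin et al., 2022). For the second moment we follow Anonymous (2026). The map $e\mapsto f(x+\rho e,y;\xi)$ is $\rho L(\xi)$-Lipschitz. For $d_1\ge2$, the spherical Poincaré inequality bounds its variance by $\rho^2L(\xi)^2/(d_1-1)$. The symmetric difference has second moment at most four times this. Hence $\mathbb E\|g\|^2\le d_1^2L^2/(d_1-1)\le2d_1L^2$. For $d_1=1$, we have $\|g\|\le L(\xi)$. ∎

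### C.2 Proof of Lemma 4.3

Let $\mathcal Y^\star(x)$ be the set of inner maximizers. We first prove

$$\operatorname{dist}(y,\mathcal Y^\star(x))\le\sqrt{2D(x,y)/\mu}=\Gamma(x,y)/\ell,\tag{4}$$

using the usual variational argument (cf. Drusvyatskiy et al., 2015).

Put $\varphi=\sqrt{D(x,\cdot)}$ and fix $0<c<\sqrt{\mu/2}$. Let $y'$ minimize $\varphi+c\|\cdot-y\|$ over $\mathcal Y$. If $\varphi(y')>0$, first-order optimality gives $\mathfrak r_y(x,y')\le2c\varphi(y')<\sqrt{2\mu}\,\varphi(y')$. This contradicts Assumption 3.2. Thus $y'\in\mathcal Y^\star(x)$ and $c\|y'-y\|\le\varphi(y)$. Letting $c\uparrow\sqrt{\mu/2}$ proves (4).

*Part 1.* Lipschitz continuity and (4) give $D\le L\sqrt{2D/\mu}$. The inequality $\Gamma\le\kappa\mathfrak r_y$ restates Assumption 3.2.

*Part 2.* Let $y'$ be a point of $\mathcal Y^\star(x')$ nearest to $y$. Integrating $\nabla_yf(x',\cdot)-\nabla_yf(x,\cdot)$ from $y$ to $y'$ gives

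$$D(x',y)\le f(x,y')-f(x,y)+\ell\|x'-x\|\|y'-y\|\le D(x,y)+\Gamma(x',y)\|x'-x\|.\tag{5}$$

Hence $\Gamma(x',y)^2-\Gamma(x,y)^2\le2\kappa\ell\,\Gamma(x',y)\|x'-x\|$. When $\Gamma(x',y)>\Gamma(x,y)$, divide by their sum to obtain the Lipschitz bound. The other case is symmetric. By (5) and continuity of $\Gamma$, the local Lipschitz modulus of $D(\cdot,y)$ at $x$ is at most $\Gamma(x,y)$.

*Part 3.* The gradient difference is the average of $\nabla_xD(\cdot,y)$ over the ball of radius $\rho$ around $z$. Apply part 2. ∎

## D Technical Lemmas for the Convergence Analysis

### D.1 Tracking a Moving Inner Problem

**Lemma D.1.** Let $(a_k,y_k,v_k)_{k\ge0}$ be the tracker's states, including those of Start. Suppose each $a_{k+1}\in\mathcal X$ is chosen before the sample for that step is drawn, and $\|a_{k+1}-a_k\|\le s$. Then

$$\mathbb E\,\Gamma(a_k,y_k)\le33\kappa\tau\qquad\text{for all }k\ge2k_0.$$

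Moreover, Solve$(a)$ returns $n_y\in N_{\mathcal Y}(\hat y)$ with $\mathbb E\|\nabla_yf(a,\hat y)-n_y\|\le26\kappa\tau$.

*Proof.* Write $\lambda=\lambda_0$, $\alpha=\lambda\mu/32$, and

$$G_k=\frac{y_{k+1}-y_k}{\lambda},\qquad e_k=v_k-\nabla_yf(a_k,y_k),\qquad D_k=D(a_k,y_k),\qquad D_k^+=D(a_k,y_{k+1}).$$

Since $\sqrt\beta\le\mu/(600\bar\ell)$, we have $\beta\le\alpha\le1/4$ and $\lambda\ell\le1/2$.

*The inner gap.* The projection gives $n_{k+1}:=v_k-G_k\in N_{\mathcal Y}(y_{k+1})$, and therefore $\langle v_k,G_k\rangle\ge\|G_k\|^2$. Smoothness and $\langle e_k,G_k\rangle\le\|e_k\|^2+\|G_k\|^2/4$ yield

$$D_k^+\le D_k-\tfrac\lambda2\|G_k\|^2+\lambda\|e_k\|^2.$$

Assumption 3.2 at $y_{k+1}$ gives

$$2\mu D_k^+\le\|\nabla_yf(a_k,y_{k+1})-n_{k+1}\|^2\le\big(\tfrac32\|G_k\|+\|e_k\|\big)^2\le4(\|G_k\|^2+\|e_k\|^2).\tag{6}$$

Adding $\lambda/16$ times (6) to the preceding inequality,

$$(1+4\alpha)D_k^+\le D_k-\tfrac\lambda4\|G_k\|^2+\tfrac{5\lambda}4\|e_k\|^2.$$

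By Lemma 4.3(2), $\sqrt{D_{k+1}}\le\sqrt{D_k^+}+\sqrt{2\kappa\ell}\,s$. Young's inequality then gives $D_{k+1}\le(1+\alpha)(D_k^++2\kappa\ell s^2/\alpha)$. Since $(1+\alpha)^2\le1+4\alpha\le2$ and $4\kappa\ell s^2/\alpha\le\lambda\tau^2$,

$$(1+\alpha)D_{k+1}\le D_k-\tfrac\lambda4\|G_k\|^2+\tfrac{5\lambda}4\|e_k\|^2+\lambda\tau^2.\tag{7}$$

*The estimator.* Let $\zeta=\nabla_yf(\cdot\,;\xi)-\nabla_yf$ for the new sample. Then

$$e_{k+1}=(1-\beta)e_k+\beta\zeta(a_{k+1},y_{k+1})+(1-\beta)\big[\zeta(a_{k+1},y_{k+1})-\zeta(a_k,y_k)\big].$$

The last two terms are conditionally centered. Their sum has conditional second moment at most $2\beta^2\sigma^2+2\bar\ell^2(s^2+\lambda^2\|G_k\|^2)$. Using $\beta\sigma^2\le\tau^2$, $s\le\lambda\tau$ and $2\bar\ell^2\lambda^2=\beta/32$,

$$\mathbb E\|e_{k+1}\|^2\le(1-\beta)^2\mathbb E\|e_k\|^2+\tfrac\beta{32}\mathbb E\|G_k\|^2+3\beta\tau^2.\tag{8}$$

*The potential.* Set $\Psi_k=\mathbb ED_k+(2\lambda/\beta)\mathbb E\|e_k\|^2$. Combine (7) and (8), using $\beta\le\alpha$, $1+\beta\le2$ and $(1+\beta)(1-\beta)^2\le1-\beta$:

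$$(1+\beta)\Psi_{k+1}\le\Psi_k-\tfrac\lambda8\mathbb E(\|G_k\|^2+\|e_k\|^2)+13\lambda\tau^2.\tag{9}$$

Lemma 4.3(1) and $1/\mu\le\lambda/\beta$ give $\Psi_0\le2(L^2+\sigma^2)\lambda/\beta$. Also $(1+\beta)^{-k}\le e^{-\beta k/2}$. By the choice of $k_0$, for every $k\ge k_0$,

$$\Psi_k\le14\lambda\tau^2/\beta,\qquad \mathbb E\|e_k\|^2\le7\tau^2.$$

For these $k$, (7) gives $(1+\alpha)\mathbb ED_{k+1}\le\mathbb ED_k+10\lambda\tau^2$. Moreover, $(1+\alpha)^{-k_0}\le1/(\alpha k_0)\le\beta/(2\alpha)$. Thus for $k\ge2k_0$,

$$\mathbb ED_k\le17\lambda\tau^2/\alpha=544\tau^2/\mu.$$

Hence $\mathbb E\Gamma(a_k,y_k)^2\le1088\kappa^2\tau^2$, which proves the first claim.

For Solve, sum (9) over $k_0\le k<2k_0$ and use $\Psi_{k_0}\le7k_0\lambda\tau^2$. The average of $\mathbb E(\|G_k\|^2+\|e_k\|^2)$ over this range is at most $160\tau^2$. By (6), $\mathbb E\|\nabla_yf(a,\hat y)-n_y\|^2\le640\tau^2$. ∎

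### D.2 Descent over an Epoch

Let $h_t=\nabla\Phi_\rho(z_t)$, and let $\bar h_k$ be its average over epoch $k$. Set $\epsilon_1=\epsilon/12+34\kappa\tau$.

**Lemma D.2.** All points $x_t,z_t$ of epoch $k$ lie in $\mathcal X$, within distance $r$ of $c_k$. Furthermore,

$$\mathbb E\|\bar g_k-\bar h_k\|\le\epsilon_1,\qquad \mathbb E[\Phi_\rho(x_{kM})-\Phi_\rho(c_k)]\le\mathbb E\min_{u\in U_k}\langle\bar g_k,u\rangle+r\epsilon_1.\tag{10}$$

*Proof.* Each $x_t-c_k$ and $z_t-c_k$ is a convex combination of $0$ and the epoch's vectors $u_j$. It therefore lies in $U_k$.

We have $\|z_t-z_{t-1}\|\le b$, including across epochs. So each anchor step has length at most $Jb/I\le s$. When $g_t$ is drawn, the anchor is within $(J-1)b\le s$ of $z_t$. The number of tracker steps made by then is deterministic and at least $2k_0$. Since $2\kappa\ell(s+\rho)\le\kappa\tau$, Lemmas 4.3(3) and D.1 give

$$\mathbb E\|\nabla_xf_\rho(z_t,y^{(t)})-h_t\|\le34\kappa\tau.\tag{11}$$

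The vectors $g_t-\nabla_xf_\rho(z_t,y^{(t)})$ are martingale differences with second moment at most $S^2$. Their epoch average has expected norm at most $S/\sqrt M\le\epsilon/12$. This proves the first bound.

For the second, average over $\theta_t$ and use (11):

$$\mathbb E[\Phi_\rho(x_t)-\Phi_\rho(x_{t-1})]=\frac{\mathbb E\langle h_t,u_t\rangle}M\le\frac{\mathbb E\langle g_t,u_t\rangle+34\kappa\tau r}{M}.$$

For every $u\in U_k$, we have $\|P_{U_k}(u_t-\gamma_0g_t)-u\|^2\le\|u_t-\gamma_0g_t-u\|^2$. Telescoping over the epoch gives

$$\frac1M\sum_t\langle g_t,u_t\rangle\le\min_{u\in U_k}\langle\bar g_k,u\rangle+\frac{r^2}{2\gamma_0M}+\frac{\gamma_0}{2M}\sum_t\|g_t\|^2.$$

The last two terms have total expectation at most $rS/\sqrt M\le r\epsilon/12$. ∎

## E Proofs of the Main Results

### E.1 Proof of Theorem 5.1

Let $k$ be the selected epoch, and let $n_x$ be the projection of $-\bar g_k$ onto $N_{\mathcal X}(\hat x)$. Define

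$$Z=\|\bar h_k+n_x\|+\kappa\|\nabla_yf(\hat x,\hat y)-n_y\|.$$

*Step 1: $\mathcal R(\hat x,\hat y)\le Z$.* Every $z_t$ of the epoch satisfies $\|z_t-\hat x\|+\rho\le3r\le\delta$. Hence $\bar h_k\in\partial_\delta\Phi(\hat x)$, and $\mathfrak r_\Phi\le Z$. Also $\kappa\mathfrak r_y\le Z$, since $n_y\in N_{\mathcal Y}(\hat y)$.

The epoch average of $\nabla_xf_\rho(z_t,\hat y)$ lies in $\partial_{\delta,x}f(\hat x,\hat y)$. By Lemma 4.3, it is within $\kappa\mathfrak r_y(\hat x,\hat y)+2\kappa\ell\delta$ of $\bar h_k$. Thus $\mathfrak r_x\le Z+2\kappa\ell\delta$.

*Step 2: $\mathbb EZ\le\epsilon/2$.* The origin lies in $\mathcal X-c_k$ and in the interior of the ball of radius $r$. Optimality of $\hat u$ therefore gives

$$\bar g_k+n+\vartheta\hat u=0$$

for some $n\in N_{\mathcal X}(\hat x)$ and $\vartheta\ge0$, where $\vartheta=0$ unless $\|\hat u\|=r$. Since $\langle n,\hat u\rangle\ge0$,

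$$r\|\bar g_k+n_x\|\le r\|\bar g_k+n\|=\vartheta\|\hat u\|^2\le-\langle\bar g_k,\hat u\rangle.$$

Sum the second bound in (10) over the epochs. The total decrease of $\Phi_\rho$ is at most $\Delta+2L\rho\le3\Delta$. Hence $\mathbb E\|\bar g_k+n_x\|\le3\Delta/(Kr)+\epsilon_1$. With the first bound in (10) and Lemma D.1,

$$\mathbb EZ\le\frac{3\Delta}{Kr}+2\epsilon_1+26\kappa\tau\le\frac\epsilon6+\frac\epsilon6+\frac{94\epsilon}{600}\le\frac\epsilon2.$$

*Step 3: query counts.* We have $Q_{\rm SZO}=2KM$, which gives the first bound in (2). Since $Jb\ge s$, we have $I\le2Jb/s$. The number of tracker steps during the epochs is therefore at most

$$\frac{KM}J\cdot\frac{2Jb}s=\frac{4Kr}s\le\frac{76\Delta}{\epsilon s},\qquad\text{where } s=\frac{\tau^2}{96\kappa\bar\ell\varsigma}.$$

Each step uses two SFO queries. Start and Solve add $O(k_0)$ queries. ∎

### E.2 Proof of Corollary 5.3

Run Algorithm 2 independently $N=\lceil\log_2(2/\eta)\rceil$ times at accuracy $\epsilon'=\epsilon/6$. Each run has $Z\le\epsilon'$ with probability at least $1/2$. So some run does with probability at least $1-\eta/2$.

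Condition on all the runs, and estimate the value $Z$ of each as follows. Start a new tracker at the center of the selected epoch. Replay that epoch's stored points $z_t$ with fresh samples, moving the anchor after every $J$ points as before. The proof of Lemma D.2 shows that the resulting average estimates $\bar h_k$ with expected error at most $\epsilon'/12+34\kappa\tau$. A batch of $\lceil1/\beta\rceil$ gradients estimates $\nabla_yf(\hat x,\hat y)$ with expected error at most $\tau$.

Substituting both estimates into the definition of $Z$ gives $Z'$ with $\mathbb E|Z'-Z|\le\epsilon'/4$. Thus $|Z'-Z|\le\epsilon'$ with probability at least $3/4$.

For each run, take the median of $\lceil8\log(2N/\eta)\rceil$ independent copies of $Z'$. By Hoeffding's inequality, all $N$ medians are accurate to within $\epsilon'$ with probability at least $1-\eta/2$. On both events, the run with the smallest median has $Z\le3\epsilon'=\epsilon/2$. Each replay costs at most the order of (2). ∎

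## F Proofs of the Lower Bounds

Symbols introduced in this appendix are local to it.

### F.1 The Hard Instance

Fix a smooth radial function $\chi:\mathbb R^m\to[0,1]$ that equals $1$ for $\|q\|\le1/8$ and $0$ for $\|q\|\ge1/4$. With a fixed radial profile, $\|\nabla\chi\|$ and $\|\nabla^2\chi\|$ are bounded by an absolute constant $c_\chi\ge2$. Set

$$A=24\epsilon,\quad R=\frac{\sigma}{5\bar\ell},\quad W=\frac{24R}\kappa,\quad r=\frac{4c_\chi A}\ell,\quad \omega=\frac rR,\quad \theta=\frac r{2\kappa},\quad T=\Big\lfloor\frac\Delta{5AW}\Big\rfloor.$$

For small $c$, condition (3) gives

$$\omega\le\frac1{12c_\chi}\le\frac1{24},\qquad T\ge1,\qquad A\sqrt T\le\frac L{10},\qquad \delta<\frac W2,\qquad \gamma A\le W.\tag{12}$$

Note that $\theta=\omega W/48<W$.

Let $m=d_2-T$ and $k=\lfloor d_1/T\rfloor$. Write $x=(x_1,\dots,x_T)$ with $x_i\in\mathbb R^k$; any leftover coordinates are unconstrained and unused. Write $y=(p,q)\in\mathbb R^T\times\mathbb R^m$. The starting point is the origin, and

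$$\mathcal X=\{x:\|x_i\|\le8W\text{ for all }i\},\qquad \mathcal Y=\{y:\|y\|\le2R\}.$$

An instance is specified by unit vectors $u_1,\dots,u_T\in\mathbb R^k$ and a matrix $V=[v_1,\dots,v_T]\in\mathbb R^{m\times T}$. Call $V$ *good* if $\|V\|\le2$ and $\|v_i-v_j\|\ge1$ for $i\ne j$. Put $s_i=\langle u_i,x_i\rangle$, and define

$$\pi(t)=P_{[-\theta,\theta]}(t),\qquad \phi(t)=\min\{t,3W\}-\pi(t),\qquad \psi(t)=P_{[0,1]}(t/W-1),$$

$$w_i(s)=\min_{j<i}\psi(s_j)-\min_{j\le i}\psi(s_j),$$

where the empty minimum is $1$. Both $\phi$ and $\psi$ vanish on $[-\theta,\theta]$.

We have $w_i\ge0$ and $\sum_iw_i\le1$. Also, $w$ is $(2/W)$-Lipschitz. Indeed, as a function of $(\psi(s_j))_j$ it is continuous, and linear on each region with a fixed ordering. Each such matrix has at most two nonzero entries per row and column, all equal to $\pm1$, so its norm is at most $2$.

A sample is a matrix $\xi\in\mathbb R^{m\times T}$ with independent $N(0,1/m)$ entries. Define

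$$\begin{aligned}
f(x,y;\xi)={}&-A\sum_{i=1}^T\Big[\phi(s_i)+\pi(s_i)\,\chi\Big(\frac qr-v_i\Big)\Big]\\
&-\frac{3\mu}2\big(\|p-Rw(s)\|^2+\|q\|^2\big)+q^\top\Big(3\mu\omega V+\frac{\bar\ell}2\xi\Big)p.
\end{aligned}\tag{13}$$

The vector $w$ marks the first unfinished block. The slope in block $i$ is hidden near $s_i=0$ unless $q$ is close to $rv_i$. Away from these points, $V$ is visible only through the noisy bilinear term.

We take $m\ge T(T+1)$. Then $\mathbb E\|\xi\|^2\le1+\mathbb E\|\xi^\top\xi-I_T\|_F\le1+\sqrt{T(T+1)/m}\le2$.

### F.2 Verification of the Assumptions

**Lemma F.1.** For good $V$, the instance has all the properties required in Theorem 6.1. For every $x$, its inner maximizer satisfies

$$\|p^\star-Rw\|\le6\omega r,\qquad \|q^\star-rVw\|\le r/8.\tag{14}$$

*Proof.* The bumps $\chi(q/r-v_i)$ have disjoint supports. We repeatedly use $Ac_\chi/r=6\mu R/W=\ell/4$.

*Inner geometry.* The bumps contribute at most $A\theta c_\chi/r^2=\mu/8$ to the norm of $\nabla^2_{yy}f$. The mean bilinear term contributes at most $6\mu\omega\le\mu/4$. Thus $-4\mu I\preceq\nabla_{yy}^2f\preceq-2\mu I$ on all of $\mathbb R^{d_2}$.

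The unconstrained maximizer solves

$$p^\star=Rw+\omega V^\top q^\star,\qquad q^\star=\omega Vp^\star+e,\qquad \|e\|\le\frac{A\theta c_\chi}{3\mu r}=\frac r{24}.$$

Hence $\|q^\star\|\le2r+4\omega^2\|q^\star\|+r/24$, which gives $\|q^\star\|\le3r$. This proves the first bound in (14). The second follows from $12\omega^2r+r/24\le r/8$. Also $\|y^\star\|\le R+4r<2R$, so the maximizer lies in $\mathcal Y$.

For $\lambda\le1/(4\mu)$, the map $y\mapsto P_{\mathcal Y}(y+\lambda\nabla_yf)$ is a $(1-2\lambda\mu)$-contraction that fixes $y^\star$. Therefore $\mathfrak r_y^\lambda\ge2\mu\|y-y^\star\|$. Since $D\le2\mu\|y-y^\star\|^2$, we get $(\mathfrak r_y^\lambda)^2\ge2\mu D$. This is the projected-PŁ condition.

*Smoothness and noise.* Each of $\nabla_pf$ and $\nabla_qf$ is $(\ell/4)$-Lipschitz in $x$. In $y$, the gradient is Lipschitz with constant $4\mu\le\ell/2$. So $\nabla_yf$ is jointly $(\ell/\sqrt2)$-Lipschitz.

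The gradient noise is $(\bar\ell/2)(\xi^\top q,\xi p)$. It is centered and linear in $y$, with operator norm $\bar\ell\|\xi\|/2$. Its variance is at most $2\bar\ell^2R^2\le\sigma^2$. The squared mean-square Lipschitz constant is at most $\ell^2/2+\bar\ell^2/2\le\bar\ell^2$.

*Sample Lipschitz constant.* Each bracket in (13) is $1$-Lipschitz in $s_i$. The sample is therefore $(A\sqrt T+3\ell R/4)$-Lipschitz in $x$. Its $y$-gradient has norm at most $16\mu R+\bar\ell R\|\xi\|$. We may take $L(\xi)=A\sqrt T+\bar\ell R(3+\|\xi\|)$, whose root mean square is at most $L/10+(3+\sqrt2)\sigma/5\le L$.

*Initial gap.* Substituting the maximizer into the mean of (13) gives

$$\Big|\Phi(x)+A\sum_i\phi(s_i)\Big|\le A\theta+50\mu r^2\le AW,$$

because $\mu r^2=c_\chi\omega AW/6\le AW/72$. Since $\phi(0)=0$ and $\phi\le3W$, the initial gap is at most $3AWT+2AW\le\Delta$. ∎

### F.3 An Unfinished Block Prevents Stationarity

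**Lemma F.2.** If $V$ is good and $x\in\mathcal X$ has $|s_j|\le\theta$ for some $j$, then $\mathfrak r_\Phi^\gamma(x)\ge4\epsilon$.

*Proof.* Let $i$ be the first index with $s_i\le5W/2$. Take a differentiability point $x'$ of $\Phi$ with $\|x'-x\|<W/2$. Then $s'_j>2W$ for $j<i$, and $s_i'<3W$.

Fix $y^\star=y^\star(x')$. The $i$th bracket in (13) has slope $1$ near $s'_i$, for the following reasons.

- If $|s_i'|>\theta$, then $\pi$ is locally constant and $\phi'=1$.
- If $|s_i'|\le\theta$, then $w(s')$ is the $i$th coordinate vector. By (14), $\chi(q^\star/r-v_i)=1$. The bracket is then $\min\{s_i,3W\}$.

The term $\frac{3\mu}2\|p^\star-Rw\|^2$ has local Lipschitz modulus at $x'$ at most $(\ell/4)\,6\omega r=6c_\chi\omega A\le A/2$. Consequently, as $t\downarrow0$,

$$\Phi(x'-tu_i)-\Phi(x')\ge f(x'-tu_i,y^\star)-f(x',y^\star)\ge At/2-o(t),$$

where $u_i$ is placed in block $i$. Thus $\langle\nabla\Phi(x'),u_i\rangle\le-A/2$.

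Now $\Phi$ depends on $x_i$ only through $s_i$, and $\delta<W/2$. Hence the $i$th block of any $h\in\partial_\delta\Phi(x)$ equals $-au_i$ with $a\ge A/2$.

Let $x_i^+$ be the projection of $x_i+\gamma au_i$ onto its ball, and put $G=(x_i-x_i^+)/\gamma$. The projection inequality, tested at $8Wu_i$, gives

$$a\big(8W-\langle u_i,x_i^+\rangle\big)\le16W\|G\|.$$

Suppose $\|G\|<A/6$. By (12), $\langle u_i,x_i^+\rangle\le5W/2+W/6$. The left side is then at least $8AW/3$, while the right side is smaller. This contradiction shows $\|G\|\ge A/6=4\epsilon$. ∎

### F.4 The Information Bound

Draw the $u_i$ uniformly from the sphere, and draw $V$ with $N(0,1/m)$ entries, all independently. Set

$$\nu=\frac{6\mu\omega}{\bar\ell}=\frac{2880\,c_\chi\epsilon}{\kappa\sigma},\qquad Q_0=\frac T{2\nu^2}.$$

**Lemma F.3.** Let $d_2\ge C$ and $d_1\ge C\log d_2$, with $C$ sufficiently large. If an algorithm always has $Q_{\rm SFO}+Q_{\rm SZO}/d_2\le Q_0$, then with probability at least $3/4$ its output has $|s_i|\le\theta$ for some $i$.

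*Proof.* The bilinear term for sample $j$ is $(\bar\ell/2)q^\top B_jp$, where $B_j=\nu V+\xi_j$. A value query needs one linear measurement of $B_j$. A gradient query needs $m+T=d_2$ measurements, namely the entries of $B_jp$ and $B_j^\top q$.

For each $j$, orthonormalize the successive measurement matrices in the Frobenius inner product, discarding dependent ones. Let $H_1,H_2,\dots$ be the resulting matrices over all samples, in chronological order, and let $o_1,o_2,\dots$ be the observed values. The *load* of index $i$ is

$$\Lambda_i=\sum_n\|H_n^{(i)}\|^2,$$

where $H_n^{(i)}$ is column $i$ of $H_n$ and the sum runs over the measurements made so far.

*An auxiliary game.* Initially all indices are *closed*. Each query is answered using (13), with $s_i$ replaced by $0$ for every closed $i$. After the answer, every index with $\Lambda_i>m/\nu^2$ is *opened*, and $(u_i,v_i)$ is revealed. The budget is enforced in this game too.

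The *record* consists of the algorithm's random seed, the measurements and the revealed pairs. Since $\pi(0)=0$, the record determines all answers. It therefore also determines the loads, the closed set and the algorithm's next point.

The total load is at most $d_2Q_0\le2mQ_0=mT/\nu^2$. So some index is still closed at the end.

*Conditional laws.* Given the record, each closed $u_i$ is still uniform, because the game has never used it.

Each $H_n$ is a unit matrix orthogonal to the earlier ones for the same sample. Given the instance and the earlier record, $o_n$ therefore has law $N(\nu\langle H_n,V\rangle,1/m)$. All adaptive choices, including openings, are functions of the earlier record. By Bayes' rule, the closed columns have conditional density proportional to

$$\exp\Big(-\frac m2\|V\|_F^2-\frac m2\sum_n\big(o_n-\nu\langle H_n,V\rangle\big)^2\Big),$$

with the open columns held fixed.

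Fix a closed index $i$, and condition also on all the other columns. Then $v_i$ is Gaussian with precision matrix

$$\Pi_i=m\Big(I_m+\nu^2\sum_nH_n^{(i)}H_n^{(i)\top}\Big),\qquad \operatorname{tr}\Pi_i=m(m+\nu^2\Lambda_i)\le2m^2.$$

The AM–GM inequality gives $\det\Pi_i\le(2m)^m$, so the density of $v_i$ is at most $(m/\pi)^{m/2}$. A ball of radius $1/4$ has volume at most $(\pi e/(8m))^{m/2}$. For the next point, it follows that

$$\Pr\big(\|q/r-v_i\|<1/4\ \big|\ \text{record}\big)\le(e/8)^{m/2}\le e^{-m/2}.$$

Every point has $\|x_i\|\le8W+\bar\delta$, so the spherical cap bound gives

$$\Pr\big(|s_i|>\theta\ \big|\ \text{record}\big)\le2\exp\Big(-\frac{k\theta^2}{2(8W+\bar\delta)^2}\Big).$$

There are at most $d_2Q_0+1$ points, counting the output, and $T$ indices. The numbers $T,Q_0,\theta,W$ do not depend on the dimensions. For large $C$, a union bound shows that with probability at least $3/4$ neither event ever occurs for a closed index.

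*Coupling.* In that case, at every query and for every closed $i$, we have $\phi(s_i)=\psi(s_i)=0$, and the $i$th bump vanishes together with its gradient. The auxiliary answer then equals the true answer. By induction, the two interactions have the same queries and the same output. That output has $|s_i|\le\theta$ for an index that remains closed. ∎

### F.5 Proof of Theorem 6.1

Since $T\ge\Delta/(10AW)=\kappa\bar\ell\Delta/(1152\,\sigma\epsilon)$, we have $Q_0\ge c\kappa^3\bar\ell\sigma\Delta\epsilon^{-3}$ for small $c$.

As $m\to\infty$, $V^\top V\to I_T$ in probability. So $V$ is good with probability at least $3/4$ when $C$ is large. By Lemmas F.2 and F.3, with probability at least $1/2$ the matrix $V$ is good and $\mathfrak r_\Phi^\gamma(\hat x)\ge4\epsilon$.

Hence there is a fixed instance with good $V$ on which $\mathfrak r_\Phi^\gamma(\hat x)\ge4\epsilon$ with probability at least $1/2$. Lemma F.1 shows that this instance is admissible. ∎

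### F.6 Proof of Corollary 6.2

Apply Theorem 6.1 with $\ell$ replaced by $8\mu$ and $\epsilon$ replaced by $10\epsilon$. The resulting instances also belong to the original class. With $\Gamma$ computed from the replaced constants, their projected-PŁ inequality gives $\Gamma\le8\mathfrak r_y^\lambda$.

Since $f(\cdot,y)=\Phi-D(\cdot,y)$, the Clarke sum rule and Lemma 4.3(2) place every element of $\partial_{\delta,x}f(x,y)$ within $\Gamma(x,y)+128\mu\delta$ of $\partial_\delta\Phi(x)$. Nonexpansiveness of the projection then gives

$$\mathfrak r_\Phi^\gamma\le\mathfrak r_x^\gamma+8\,\mathfrak r_y^\lambda+128\mu\delta.$$

The assumed bound on $\delta$ gives $128\mu\delta\le\epsilon$. An expected blockwise GGSP therefore has $\mathbb E\mathfrak r_\Phi^\gamma\le10\epsilon$. By Theorem 6.1, this requires $Q_{\rm SFO}+Q_{\rm SZO}/d_2=\Omega(\bar\ell\sigma\Delta\epsilon^{-3})$. ∎
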